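\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LJ}{\mathrm{LJ}}
\newcommand{\CM}{\operatorname{CM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{The cluster problem for identical atoms in free space:\\
NEXP-completeness, diameter bounds,\\
and NP-hardness near the Lennard--Jones potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The search for an optimal atomic cluster is routinely called NP-hard, but the known proofs confine the atoms to sites supplied with the input. We prove hardness for $N$ identical atoms that move freely in $\R^3$ under a radial pair potential. First, we construct one smooth, stable, finite-range potential whose cluster problem is NEXP-complete, the instance being encoded in the number $N$ alone. Its minimum energy can be computed to within $1/3$ in time polynomial in $N$ if and only if $\mathsf E=\mathsf{NE}$. It is just as hard to tell whether its optimal clusters have diameter $O(N^{1/3})$ or at least $N/\log_2^2N$, and over all potentials of this kind the growth of the diameter is undecidable. Second, when the potential is part of the input, finding a cluster within $N^{1-\gamma}$ of the minimum energy is NP-hard for every $\gamma>0$. This holds even among potentials that equal the Lennard--Jones potential for $r\le2$ and for large $r$, and lie within a factor $1\pm\varepsilon$ of it everywhere. The error $N^{1-\gamma}$ cannot be replaced by a fixed multiple of $N$, and no assumption on the structure of Lennard--Jones minimizers is made.
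\end{abstract}

\section{Introduction}\label{sec:intro}

Given a pair potential $V:(0,\infty)\to\R$, the cluster problem is to determine
\begin{equation}\label{eq:problem}
E_V^*(N)=\inf_{X\subset\R^3,\ |X|=N}E_V(X),
\qquad
E_V(X)=\sum_{\{x,y\}\subset X}V(|x-y|).
\end{equation}
The standard example is the Lennard--Jones (LJ) potential $V_\LJ(r)=r^{-12}-2r^{-6}$. Deterministic solvers start from an a priori bound on the diameter of a minimizer. Kuznetsov and Sahinidis \cite{ks} obtain one from a layer relaxation. Lecomte \cite{lecomte} refines it, shows that it equals $N-\Theta(\sqrt N)$, far above the expected order $N^{1/3}$, and reports that a tighter box does not speed up his solver.

Two questions lie behind this work. Is \eqref{eq:problem} intrinsically hard, or are present methods merely weak? And can an efficient procedure at least find the right order of the diameter? The first is usually answered, as in \cite{lecomte}, by quoting an NP-hardness theorem of Wille and Vennik \cite{wv}. That theorem concerns a different problem. In \eqref{eq:problem} there are no candidate sites, species, fixed atoms or walls in which a reduction could store an instance.

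This paper answers both questions for the class of radial pair potentials. For one fixed potential, both the energy and the order of the diameter are NEXP-hard to determine from $N$ (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:diam}). If the potential is part of the input, the problem is NP-hard, even with a nearly extensive error, in every relative neighbourhood of $V_\LJ$ (Theorem~\ref{thm:lj}). Neither theorem asserts that the single potential $V_\LJ$ is hard.

Both results rest on one device. For a generic set of sites, five or more points whose mutual distances all occur as short distances between sites must copy a subset of the sites. A function of one variable can therefore tell identical atoms where they are and which role they play. Section~\ref{sec:sites} proves an effective form of this fact. Section~\ref{sec:tiles} defines a tile system whose only finite defect-free structures are cubes and rods, and Section~\ref{sec:fixed} realizes it by a potential. Section~\ref{sec:scope} discusses the scope of the results. Section~\ref{sec:lj}, which needs only Section~\ref{sec:sites}, treats potentials near $V_\LJ$.

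\section{State of the art}\label{sec:soa}

Global LJ minima are certified only for $N\le7$ \cite{vanaret,ks,li,shen}. Whether minimizers form a body of size $N^{1/3}$, and for which potentials, is a problem raised by Blanc and Lewin \cite[\S1.4]{bl}.

The hardness proofs of Wille and Vennik \cite{wv} and Greenwood \cite{greenwood} concern a weighted graph of candidate sites. Adib \cite{adib} observed that those weights are not tied to the geometry, and gave a proof for a distance-dependent potential on a prescribed set of sites. Emmerich \cite{emmerich} and Navarro and Emmerich \cite{ne} recently proved NP-hardness of site selection for the fixed potentials $r^{-2}$ and $r^{-1}$. In all these results the sites carry the instance. To our knowledge no hardness theorem was known for \eqref{eq:problem}.

On a given lattice, with many species, hardness from the system size alone is known. Gottesman and Irani \cite{gi} prove NEXP-completeness of a fixed tiling problem on an $n\times n$ square, and Watson and Cubitt \cite{wc} prove hardness of a ground-state energy density. We borrow from \cite{gi} the idea of a binary counter that passes the side length to a Turing machine. The use of tilings to design interactions goes back to Radin \cite{radin}, and the use of small oscillating perturbations to Hamrick and Radin \cite{hr}. In our setting the lattice, the species and the boundary must all be produced by the atoms. For this we adapt the reconstruction of generic point sets from unlabelled distances, due to Boutin and Kemper \cite{bk} and developed in \cite{ggtz}.

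We write $\mathsf E$ and $\mathsf{NE}$ for deterministic and nondeterministic time $2^{O(n)}$. The equality $\mathsf E=\mathsf{NE}$ would imply $\mathsf{EXP}=\mathsf{NEXP}$.

\section{Generic sites and the recognition lemma}\label{sec:sites}

Let $\CM$ be the Cayley--Menger polynomial in the ten variables $t_{ij}=t_{ji}$, $1\le i<j\le5$. It is the determinant of the $5\times5$ matrix $(t_{ij})$, with zero diagonal, bordered by a row and a column of ones and a zero corner. It is homogeneous of degree four. It vanishes on the squared distances of any five points of $\R^3$, and it does not vanish when all $t_{ij}=1$, since the regular $4$-simplex has positive volume.

\begin{lemma}[Five points]\label{lem:five}
Let $\phi$ assign to each pair $\{i,j\}\subset\{1,\dots,5\}$ a two-element subset of a finite set $A$, repetitions being allowed. For $p\in(\R^3)^A$ put $q_{\{a,b\}}(p)=|p_a-p_b|^2$. If $\CM\bigl((q_{\phi(ij)}(p))_{ij}\bigr)=0$ for all $p$, then $\phi(ij)=\{a_i,a_j\}$ for distinct $a_1,\dots,a_5\in A$.
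\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph formed by the at most ten edges $\phi(ij)$. Take $p$ in general position. A linear relation $\sum_{e\in\Gamma}\omega_e\,dq_e=0$ gives $\sum_b\omega_{ab}(p_a-p_b)=0$ at each vertex $a$. Any three edge vectors at $a$ are independent, so the support of a nonzero relation has minimum degree at least four. With at most ten edges this forces $\Gamma=K_5$.

If $\Gamma\ne K_5$, the image of $p\mapsto(q_e)_{e\in\Gamma}$ thus contains an open set. Then $\CM((s_{\phi(ij)}))$ vanishes for all $s\in\R^\Gamma$, which is false at $s=(1,\dots,1)$. Hence $\Gamma=K_5$, and $\phi$ may be regarded as a permutation of its ten edges.

After a linear change of variables, $\CM$ is a multiple of the generic symmetric $4\times4$ determinant, so it is irreducible. The squared distances of five points of $\R^3$ form a nine-dimensional set, which is Zariski dense in $\{\CM=0\}$. The permuted polynomial is therefore a nonzero scalar multiple of $\CM$. Now $t_e^2t_f^2$ occurs in $\CM$ exactly when the edges $e,f$ are disjoint: each index occurs at most twice in a term of the determinant, and $t_{12}^2t_{34}^2$ comes from exactly one term. So $\phi$ preserves disjointness. It therefore permutes the five stars, which are the only sets of four pairwise intersecting edges. Each edge is the intersection of two stars, so $\phi$ is induced by a permutation of the vertices.
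\end{proof}

We need a periodic version that tolerates small errors. Let $R\ge1$ be an integer and $L=100R$. Given points $p_a$, $a\in A$, the \emph{sites} with \emph{label} $a$ are the points of $p_a+L\Z^3$. A \emph{link} is a pair of sites at distance at most $R$. Its two labels are distinct and determine it up to translation by $L\Z^3$; we identify such translates. Given $\tau>0$, a pair $\{y,y'\}\subset\R^3$ \emph{matches} a link if $|y-y'|^2$ is within $\tau$ of the squared length of the link.

\begin{lemma}[Recognition]\label{lem:rec}
Given $R$, rational points $x_a\in\R^3$ ($a\in A$, not necessarily distinct) and a rational $\delta\in(0,\frac14]$, one can compute rational points $p_a$ with $|p_a-x_a|\le\delta$, distinct modulo $L\Z^3$, and a rational $\tau\in(0,\delta]$ such that:
\begin{enumerate}
\item[(i)] no pair of points matches two different links;
\item[(ii)] if $k\ge5$ and every pair among $y_1,\dots,y_k\in\R^3$ matches a link, then there are sites $s_1,\dots,s_k$ such that $\{s_i,s_j\}$ is the link matched by $\{y_i,y_j\}$ for all $i\ne j$.
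\end{enumerate}
The running time is polynomial in $1/\delta$ and the length of the data.
\end{lemma}

\begin{proof}
Call $\{a,b\}$, $a\neq b$, \emph{close} if $|x_a-x_b-Lz_{ab}|\le R+1$ for some $z_{ab}\in\Z^3$, necessarily unique. Put $q_{ab}(p)=|p_a-p_b-Lz_{ab}|^2$. Every link will come from a close pair and have squared length $q_{ab}(p)$. Along a cycle of at most ten close pairs the vectors $z_{ab}$ sum to zero, because $10(R+1)<L$. In any graph of at most ten close pairs the offsets can thus be removed by translating the variables $p_a$, and Lemma~\ref{lem:five} applies.

Let $\mathcal P$ consist of the polynomials $q_e$ and $q_e-q_f$, for distinct close pairs $e,f$, and the polynomials $\CM((q_{\phi(ij)}))$, for all maps $\phi$ into close pairs that are not of the form $\phi(ij)=\{a_i,a_j\}$. These are $O(|A|^{20})$ nonzero integer polynomials, each of degree at most $8$ in at most $60$ variables. Put $Q=\lceil(8|\mathcal P|+2)/\delta\rceil$. Fix the coordinates of $p$ one at a time, each at a multiple of $1/Q$ within $\delta/2$ of the corresponding coordinate of $x$. At each step at most $8$ values make a given polynomial vanish identically, so some value keeps all of them nonzero. In the end every member of $\mathcal P$ has absolute value at least $Q^{-8}$.

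On $[0,R^2+1]^{10}$ the polynomial $\CM$ has Lipschitz constant $O(R^6)$. Take $\tau=cR^{-6}Q^{-8}$ with a small absolute constant $c$. Then (i) holds. In (ii), $\CM$ vanishes on the squared distances of any five of the $y_i$, so it has absolute value less than $Q^{-8}$ on the squared lengths of the ten matched links. These links therefore have label pairs $\{a_i,a_j\}$ for five distinct labels.

Here $a_i$ is the label common to the links matched by $\{y_i,y_j\}$ and $\{y_i,y_l\}$. Any two choices of $\{j,l\}$ lie, together with $i$, in one set of five indices, so $a_i$ does not depend on the choice. Set $s_1=p_{a_1}$ and $s_i=p_{a_i}+Lz_{a_1a_i}$. Since the offsets sum to zero around triangles, these sites have the required links.
\end{proof}

The proof shows that the label of $s_i$ can be read from any triangle containing $y_i$. Two applications of (ii) therefore give the same labels on any triangle they share.

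\section{Cubes and rods}\label{sec:tiles}

Fix a nondeterministic one-tape Turing machine $\mathcal M$ that idles once it has accepted. Say that $\mathcal M$ \emph{accepts} $n\ge2$ if it has an accepting run of fewer than $n$ steps on a tape of $n$ cells holding the binary digits of $n$, lowest digit first.

We define a finite set of \emph{types} and, for $i=1,2,3$, the pairs of types $(t,t')$ that are \emph{compatible} along the coordinate vector $e_i$. A type consists of the following data. Primes refer to $t'$.

\begin{enumerate}
\item[(T1)] \emph{Kind and position.} The kind is ``cube'' or ``rod'', and is the same in compatible types. For each $i$ there is a class $\kappa_i\in\{\text{low},\text{mid},\text{high}\}$. The type \emph{demands} $+e_i$ unless $\kappa_i$ is high, and $-e_i$ unless $\kappa_i$ is low. Along $e_i$, $t$ must demand $+e_i$, $t'$ must demand $-e_i$, and $\kappa'_j=\kappa_j$ for $j\ne i$. A type with three low classes is an \emph{origin}.

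\item[(T2)] \emph{Diagonals.} For $(i,j)=(1,2)$ and $(2,3)$ there is a sign $\sigma_{ij}\in\{-,0,+\}$. Along $e_i$ the permitted transitions are $(-,-)$, $(-,0)$, $(0,+)$, $(+,+)$. Along $e_j$ they are the reverses of these. If $\kappa_i$ is low then $\sigma_{ij}\ne+$. If $\kappa_j$ is low or $\kappa_i$ is high then $\sigma_{ij}\ne-$. If $\kappa_j$ is high then $\sigma_{ij}\ne+$; this last condition is omitted for $\sigma_{12}$ in rods.

\item[(T3)] \emph{Counter.} There are a digit $b$ and a borrow $c$ in $\{0,1\}$. Along $e_2$ we require $c'=c(1-b)$, and along $e_1$ we require $b'\equiv b+c\pmod 2$. If $\kappa_2$ is low then $c=1$. If $\kappa_2$ is high then $c(1-b)=0$. If $\kappa_1$ is high then $b=c$. In rods, $b=1$ when $\kappa_1$ is low and $\kappa_2$ is high.

\item[(T4)] \emph{Computation.} Cube types also carry the standard nearest-neighbour encoding of a space-time diagram of $\mathcal M$ \cite{robinson,gi}, with time along $e_1$ and tape along $e_2$. Where $\kappa_1$ is low, the tape holds the digits $b$ and the head is at the low end in its initial state. The head may not cross the ends of the tape, and where $\kappa_1$ is high it must be in an accepting state.
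\end{enumerate}

A physical structure can bend and close up on itself, so we cannot assume that tiles sit in $\Z^3$. We use a weaker notion.

\begin{definition}[Assemblies]\label{def:assembly}
An \emph{assembly} is a finite set of \emph{tiles}, each with a type, together with \emph{bonds}. A bond is an ordered pair $(T,T')$ with a direction $e_i$ along which the two types are compatible; we write $T'=T+e_i$ and $T=T'-e_i$. We require:
\begin{enumerate}
\item[(A1)] each tile has at most one bond in each of the six directions;
\item[(A2)] $(T+u)+u'=(T+u')+u$ for perpendicular directions $u,u'$, whenever both sides are defined;
\item[(A3)] each connected component has a tile with fewer than six bonds.
\end{enumerate}
The assembly is \emph{saturated} if each tile has a bond in every direction it demands.
\end{definition}

\begin{lemma}[Saturated assemblies]\label{lem:boxes}
A connected saturated assembly is a box $\prod_{i}\{1,\dots,n_i\}$ with its nearest-neighbour bonds, and it has exactly one origin. A box can be given types of kind cube if and only if its sides are all equal to some $n$ accepted by $\mathcal M$. It can be given types of kind rod if and only if its sides are $(\ell,k,k)$ with $k\ge2$ and $2^{k-1}\le\ell<2^k$.
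\end{lemma}

\begin{proof}
An \emph{$i$-line} is a component of the graph of bonds in direction $e_i$. It is either a cycle or a path from a low tile to a high tile. Suppose that $T+u$ exists, with $u$ perpendicular to $e_i$. By (T1) and saturation, every tile $S$ on the $i$-line of $T$ has a neighbour $S+u$, with the same $\kappa_i$. By (A2), $S\mapsto S+u$ is an isomorphism onto the $i$-line of $T+u$. Hence either all $i$-lines are cycles, or all are paths with the same number $n_i\ge2$ of tiles. In the second case call $i$ \emph{open}. By (A3), some direction is open.

If $1$ is open, a $1$-line starts with $\sigma_{12}\ne+$ and ends with $\sigma_{12}\ne-$, so it contains a zero. No cyclic sequence of permitted transitions contains a zero, so $2$ is open. The same argument with $\sigma_{23}$ shows that $2$ is open if and only if $3$ is. If $2$ is open, (T3) says that the digits on each $2$-line form a positive integer, which drops by one at each step along $e_1$. So $1$ is open. All three directions are therefore open.

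Walking along $-e_1,-e_2,-e_3$ in turn leads to an origin. The isomorphisms above give a bond-preserving map from the box into the assembly that sends $(1,1,1)$ to this origin. The image is closed under bonds, so the map is onto. It is injective because $z_i$ is the position of the image of $z$ on its $i$-line.

In each $(i,j)$-plane of the box, (T2) gives the sign $0$ at $(1,1)$. A zero at $(a,a)$ gives $+$ at $(a+1,a)$ and $-$ at $(a,a+1)$, hence a zero at $(a+1,a+1)$, as long as these cells exist. Thus $\sigma_{ij}=\operatorname{sgn}(z_i-z_j)$. The conditions at the high faces then say that $n_1\ge n_2=n_3$, with equality for cubes. By (T3) the last $2$-line of each $(1,2)$-plane holds the integer $1$, so the first holds $n_1$. For rods, the last condition of (T3) says that $n_1$ has exactly $n_2$ digits. For cubes, (T4) says that $\mathcal M$ accepts $n_1$. Conversely, on each of the stated boxes these signs, digits and runs satisfy all the rules.
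\end{proof}

\section{A fixed potential and its optimal clusters}\label{sec:fixed}

\paragraph{Sites.}
Each tile will consist of five atoms. Let $(u_0,\dots,u_4)=(0,e_1,e_2,e_3,-e_1)$ and $R=500$, so that $L=100\cdot500$. Apply Lemma~\ref{lem:rec} to the labels $(z,t,m)$, where $z\in\{0,\dots,499\}^3$, $t$ is a type and $0\le m\le4$, with base points $100z+u_m$. By periodicity we obtain a site $(z,t,m)$ near $100z+u_m$ for every \emph{cell} $z\in\Z^3$.

We take for $\delta\le1/100$ an absolute constant so small that two further properties hold. The five sites $(z,t,\cdot)$ are never coplanar. And if seven points have mutual distances within $3\delta$ of those of $0,\pm100e_1,\pm100e_2,\pm100e_3$, then the first is interior to the convex hull of the others. Such a $\delta$ exists by compactness.

\paragraph{The potential.}
Let $h(t)$ be four times the number of demands of $t$, plus $2$ if $t$ is a cube origin and plus $3$ if it is a rod origin. Then $0\le h\le24$. Let the integer $C_0$ bound the number of cubes of a grid of mesh $\frac14$ that meet a ball of radius $R$. Put $K=20C_0$ and $M=3KC_0$. The following links $e$ are \emph{admitted}, with values $v_e$:
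\begin{itemize}
\item \emph{internal} links, between sites of one cell and one type $t$, with $v_e=-K+h(t)/10$;
\item \emph{bond} links, from $(z,t,0)$ to $(z+e_i,t',0)$ with $(t,t')$ compatible along $e_i$, with $v_e=-8$;
\item all other links between different cells, with $v_e=0$.
\end{itemize}
Links between different types in one cell are not admitted. Internal links have lengths in $[0.9,2.1]$, and the other admitted links are longer than $97$.

Let $\beta(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$ and $\beta(s)=0$ otherwise. For an admitted link of squared length $q_e$ put $\beta_e(r)=\beta((r^2-q_e)/\tau)$. These finitely many functions have disjoint supports. Let $\chi$ be a standard smooth cutoff with values in $[0,1]$, equal to $1$ for $r\le R-1$ and to $0$ for $r\ge R$. Define
\begin{equation}\label{eq:V}
V(r)=M(1+r^{-12})\,\chi(r)\Bigl(1-\sum_e\beta_e(r)\Bigr)+\sum_ev_e\,\beta_e(r).
\end{equation}
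This potential is smooth, has an $r^{-12}$ core, and vanishes for $r\ge R$. It is specified by finitely many rationals, computable from $\mathcal M$.

A pair that matches an admitted link $e$ has energy at least $v_e\ge-K$. Equality holds if $r^2=q_e$, and for $r\le R-1$ only then. Any other pair has nonnegative energy, and energy at least $M$ if $r\le R-1$. Minimizers exist for all $N$, because non-interacting parts of a configuration can be moved into a bounded region and $V\to\infty$ at $0$.

\begin{lemma}[Minimizers are assemblies]\label{lem:min}
The potential \eqref{eq:V} is stable: $E^*_V(N)\ge-KC_0N$ for all $N$. If $5$ divides $N$, the atoms of a minimizer $X$ split into groups of five that form the tiles of an assembly, and
\begin{equation}\label{eq:cost}
E_V(X)+2KN\ \ge\ 4\,\#\{\text{unmet demands}\}+2\,\#\{\text{cube origins}\}+3\,\#\{\text{rod origins}\}.
\end{equation}
If equality holds, every pair at distance at most $R-1$ has exactly the length of the link it matches.
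\end{lemma}

\begin{proof}
(i) \emph{Every pair at distance at most $R-1$ matches an admitted link.} The total interaction of an atom with the others is nonpositive, since the atom could be moved far away. Let $\nu$ be the largest number of atoms in one cube of the grid of mesh $\frac14$. An atom in a fullest cube has total interaction at least $M(\nu-1)-KC_0\nu$, which is positive if $\nu\ge2$. So $\nu=1$, and each atom interacts with at most $C_0$ others. This proves stability. An atom in a pair violating the claim would have total interaction at least $M-KC_0>0$.

(ii) \emph{Every atom lies in a tile.} Call two atoms \emph{partners} if they match an internal link. Suppose an atom has at least four partners. It and its partners lie within distance $5$ of one another, so by (i) all their pairs match internal links. By Lemma~\ref{lem:rec} they correspond to distinct sites of one cell and one type. There are thus exactly five of them, and none has a further partner. Call such a group a tile, with that type.

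Let $s$ be the number of atoms outside tiles, a multiple of $5$. Each of them has at most three partners, none in a tile. The pairs involving these atoms contribute at least $-(\frac32K+8C_0)s$. Replacing the atoms by $s/5$ isolated exact tiles gives a contribution of at most $(-2K+5)s$. As $K=20C_0$, minimality forces $s=0$.

(iii) \emph{The tiles form an assembly.} Suppose two atoms match a bond link. The ten atoms of their tiles lie within distance $R-1$ of one another, so Lemma~\ref{lem:rec} applies, and it gives the labels already found in (ii). The two atoms therefore carry the index $m=0$, and their tiles have compatible types and adjacent cells. This defines the bonds and their directions.

Now fix a tile $T$ and take all tiles at most two bonds away from it. Their atoms lie within distance $410$ of one another. Lemma~\ref{lem:rec} places these tiles in cells of $\Z^3$ consistently with the bond directions. Different tiles receive different cells, since otherwise their atoms would be partners. This gives (A1) and (A2). For (A3), consider the atoms of index $0$ in one component and take a vertex of their convex hull. By the choice of $\delta$, its tile cannot have six bonds.

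(iv) \emph{The energy.} Bounding each matched pair by $v_e$ and every other pair by $0$ gives
\[
E_V(X)\ge\sum_T\bigl(-10K+h(T)\bigr)-8\,\#\{\text{bonds}\}.
\]
Each bond meets two demands, and no demand is met twice. This is \eqref{eq:cost}, and the equality case follows from the equality case for each pair.
\end{proof}

Let $\mathcal N$ be the set of integers $N=5n^3$ such that $n^3=\ell k^2$ for some integers $k\ge2$ and $2^{k-1}\le\ell<2^k$. At these sizes a cube and a rod compete.

\begin{proposition}[Exact minima]\label{prop:exact}
Let $N=5n^3\in\mathcal N$. If $\mathcal M$ accepts $n$, then $E_V^*(N)=-2KN+2$ and every minimizer has diameter at most $200N^{1/3}$. Otherwise $E_V^*(N)=-2KN+3$ and every minimizer has diameter at least $N/\log_2^2N$.
\end{proposition}

\begin{proof}
Given a saturated box with types $t(z)$, place atoms at the sites $(z,t(z),m)$. All pairs at distance at most $R$ are admitted links, so the energy is $-2KN+2$ for a cube and $-2KN+3$ for a rod. By Lemma~\ref{lem:boxes} a rod with $N$ atoms exists, and a cube exists exactly when $\mathcal M$ accepts $n$.

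For a minimizer the left side of \eqref{eq:cost} is thus at most $3$. So its assembly is saturated. Each component contains an origin and contributes at least $2$, so there is only one component. This proves the energy formulas. It also shows that equality holds in \eqref{eq:cost}, and that the assembly is a cube in the first case and a rod in the second.

By the equality case, each tile is the image of its five sites under an isometry, which is unique because the sites are not coplanar. The ten atoms of two bonded tiles have the same distances as their ten sites, so the two isometries agree. The minimizer is therefore congruent to the sites of a translate of the box. A cube has diameter at most $200n$. A rod has diameter at least $99(\ell-1)\ge5\ell=N/k^2$, and $k\le\log_2N$.
\end{proof}

\begin{theorem}[One potential, with $N$ as the instance]\label{thm:fixed}
There are a smooth, stable, finite-range potential $V$ of the form \eqref{eq:V} and an integer $\mu$ with the following properties.
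\begin{enumerate}
\item[(a)] Given $N$ in binary, it is NEXP-complete to distinguish $E_V^*(N)\le-\mu N+2$ from $E_V^*(N)\ge-\mu N+3$.
\item[(b)] Given $N\in\mathcal N$ in binary, it is NEXP-complete to decide whether all minimizers have diameter at most $200N^{1/3}$ or all have diameter at least $N/\log_2^2N$ (for $N$ so large that the two cases are exclusive).
\item[(c)] $E_V^*(N)$ can be computed to within $1/3$ in time polynomial in $N$ if and only if $\mathsf E=\mathsf{NE}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal L$ be the bounded acceptance problem for nondeterministic machines, with the time bound written in binary. It belongs to $\mathsf{NE}$ and is NEXP-complete. Every language in $\mathsf{NE}$ reduces to it with linear growth in length, so $\mathcal L\in\mathsf E$ implies $\mathsf E=\mathsf{NE}$.

Encode a word $w$ in $g=2|w|+2$ bits by doubling each letter and appending $01$. Let $\bar w<2^g$ be the integer with these digits, lowest first. Choose $\mathcal M$ to decode $w$ from the start of its tape and then test $w\in\mathcal L$ nondeterministically, in fewer than $2^{cg}$ steps for a fixed integer $c\ge1$. Let $V$ be the corresponding potential and $\mu=2K$.

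Given $w$, put $k=12cg+1$. The conditions $2^{k-1}k^2\le n^3<2^kk^2$ define an interval of length at least $\frac15\,2^{k/3}k^{2/3}\ge k2^g$. Since $k$ is odd, the interval contains a multiple $n$ of $k$ with $n\equiv\bar w\pmod{2^g}$, and such an $n$ can be found in polynomial time. Then $N_w=5n^3$ belongs to $\mathcal N$, and $N_w=2^{O(|w|)}$. As $n>2^{cg}$, the machine accepts $n$ if and only if $w\in\mathcal L$. Proposition~\ref{prop:exact} now gives the hardness in (a) and (b), and the ``only if'' in (c).

Membership in NEXP in (b) follows by guessing a run of $\mathcal M$. For (a), step (i) of Lemma~\ref{lem:min} shows that minimizers are $\frac12$-separated, and one of them lies in a box of side $O(N)$. Rounding it to a grid whose mesh is a small multiple of $N^{-2}$ changes the energy by at most $1/100$. One can guess such a grid configuration and evaluate its energy to within $1/100$ in time polynomial in $N$. This proves (a). It also shows that the set of pairs of binary integers $(N,j)$ for which some grid configuration has computed energy at most $j/10$ lies in $\mathsf{NE}$. If $\mathsf E=\mathsf{NE}$, testing the $O(N)$ relevant values of $j$ takes time polynomial in $N$, which completes (c).
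\end{proof}

\begin{corollary}[Limits of a priori diameter bounds]\label{cor:diam}
Let $D(N)$ be the supremum of the diameters of the minimizers with $N$ atoms.
\begin{enumerate}
\item[(a)] Take the potential of Theorem~\ref{thm:fixed} and $\gamma>0$. Unless $\mathsf E=\mathsf{NE}$, no algorithm polynomial in $N$ returns, for all $N\in\mathcal N$, a bound $\rho$ with $D(N)\le\rho\le N^{2/3-\gamma}D(N)$.
\item[(b)] No algorithm decides, from the rationals defining a potential of the form \eqref{eq:V}, whether $D(N)=O(N^{1/3})$ on $\mathcal N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For long words $w$, a bound as in (a) at $N=N_w$ separates the two cases of Proposition~\ref{prop:exact}, and so puts $\mathcal L$ in $\mathsf E$. For (b), let $\mathcal M$ ignore its input, simulate a given deterministic machine, and accept when that machine halts. The set $\mathcal N$ is infinite. By Proposition~\ref{prop:exact}, $D(N)=O(N^{1/3})$ on $\mathcal N$ exactly when the given machine halts.
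\end{proof}

\section{Scope and limitations}\label{sec:scope}

\begin{enumerate}
\item \emph{Why NEXP.} Fix a stable potential, write $N$ in unary, and allow energy thresholds of inverse-polynomial precision. There are then only polynomially many instances of each size. By Mahaney's theorem \cite{mahaney}, such a decision problem is not NP-hard under many-one reductions unless $\mathsf P=\mathsf{NP}$. This applies to $V_\LJ$ itself. For a fixed potential, hardness must be expressed as in Theorem~\ref{thm:fixed}; for NP-hardness, the potential must be allowed to vary, as in Theorem~\ref{thm:lj}.

\item \emph{The potentials are designed.} The potential \eqref{eq:V} has very many narrow wells, and we do not claim that its minimizers survive the addition of a van der Waals tail. The potentials of Theorem~\ref{thm:lj} have the exact LJ core, main well and far tail. They are close to $V_\LJ$ in value, but not in derivative.

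\item \emph{What remains open.} We prove neither hardness nor a new diameter bound for $V_\LJ$ alone. Theorem~\ref{thm:lj} shows that, unless $\mathsf P=\mathsf{NP}$, an efficient method for $V_\LJ$ must use a property that an arbitrarily small relative perturbation destroys.

\item \emph{What is used.} The proofs involve no numerical computation and no crystallization hypothesis. Apart from textbook facts, the only external input to the two theorems is the inapproximability of the clique number, stated below.
\end{enumerate}

\section{Hardness near the Lennard--Jones potential}\label{sec:lj}

The structure of large LJ minimizers is unknown, so a reduction cannot be built on a known lattice. Instead we ask the supposed algorithm for a good LJ cluster, and write the instance into tiny displacements of its atoms.

\begin{definition}[Perturbations]\label{def:pert}
An \emph{$\varepsilon$-perturbation} is a continuous function $W$ that vanishes for $r\le2$ and for large $r$, satisfies $0\le W(r)\le\varepsilon r^{-6}$, and is piecewise linear in $r^2$. It is given by the finite list of its rational breakpoints and values.
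\end{definition}

Thus $V=V_\LJ+W$ satisfies $|V-V_\LJ|\le\varepsilon|V_\LJ|$ everywhere. We write $E_W$ and $E_W^*$ for its energy and minimum energy, so that $E_0$ is the LJ energy. The next lemma collects elementary estimates. Part (i) is the usual minimal-distance argument \cite{xue}, and part (ii) is the shifted-grid argument \cite{hm}.

\begin{lemma}[Bulk estimates]\label{lem:bulk}
There are absolute constants $d_0\in(0,1]$, $C_1$ and $C_2$ such that, for every perturbation $W$:
\begin{enumerate}
\item[(i)] every configuration can be replaced by a $d_0$-separated one with as many atoms and no larger $E_W$, in polynomial time for rational data;
\item[(ii)] if $Y$ is $d_0$-separated and $s\ge1$, some cubic grid of mesh $s$ cuts $Y$ into pieces $Y_Q$ with $\sum_QE_W(Y_Q)\le E_W(Y)+C_1|Y|/s$;
\item[(iii)] $B_W=-\lim E_W^*(N)/N$ is finite, and $0\le E_W^*(N)+B_WN\le C_2N^{2/3}$.
\end{enumerate}
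Moreover $E_0^*(N)\ge-B_0N+\frac12$ for all $N\ge1$.
\end{lemma}

\begin{proof}
By packing, the distances $r$ from one atom of a $d$-separated set to the others satisfy $\sum r^{-p}\le C_p\,d^{-p}$ for each $p>3$.

(i) Delete atoms with positive total interaction, one at a time, until none is left. If $d$ is the least remaining distance, an atom of a closest pair gives $0\ge d^{-12}-Cd^{-6}$ with $C$ absolute, so $d\ge d_0$. Put the deleted atoms back far from the rest and from one another, where the potential is negative.

(ii) A uniformly shifted grid separates a pair at distance $r$ with probability at most $\sqrt3\,r/s$. Dropping that pair raises the energy by at most $2r^{-6}$. Sum over pairs, using the packing bound with $p=5$.

(iii) The sequence $E_W^*$ is subadditive, and by (i) it is bounded below by a multiple of $-N$. Fekete's lemma gives the limit and $S(N):=E_W^*(N)+B_WN\ge0$. The pieces in (ii) have at most $Cs^3$ atoms. Apply (ii) to separated near-minimizers whose size tends to infinity: this shows that $S(k)\le C_1k/s$ for some $1\le k\le Cs^3$. For $N\ge C$ choose $s$ with $Cs^3=N$, and write $N=qk+r$ with $0\le r<k$. Then $r<N/2$ and
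\[
S(N)\le qS(k)+S(r)\le C_1C^{1/3}N^{2/3}+S(r).
\]
The upper bound follows by induction on $N$.

Finally, reflect a configuration in a plane at distance $\frac12$ beyond an extreme atom, with all atoms on one side at distance at least $\frac12$. All distances between the two copies are at least $1$, and one equals $1$. Hence $-2B_0N\le E_0^*(2N)\le2E_0^*(N)-1$.
\end{proof}

We use the theorem of H\aa stad \cite{hastad}, as derandomized by Zuckerman \cite{zuckerman}: for every $\eta\in(0,\frac12)$ it is NP-hard to distinguish graphs on $n$ vertices with clique number $\omega\ge n^{1-\eta}$ from those with $\omega\le n^\eta$.

\begin{theorem}[NP-hardness near $V_\LJ$]\label{thm:lj}
Fix $\varepsilon>0$ and $\gamma>0$. Suppose that an algorithm, given $N$ and an $\varepsilon$-perturbation $W$, returns a set $Y$ of $N$ rational points with
\[
E_W(Y)\le E_W^*(N)+N^{1-\gamma}
\]
in time polynomial in $N$ and the length of $W$. Then $\mathsf P=\mathsf{NP}$.
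\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1$ is rational, that $\gamma\le\frac13$, and that $C_1$ is a positive integer. Let the integer $C_3$ bound the number of points of a $d_0$-separated set in a ball of radius $3$. Let $G$ be a graph on $n$ vertices, $n$ large, with $\omega\ge n^{4/5}$ or $\omega\le n^{1/5}$. Put
\[
m=\lceil n^{1/4}\rceil,\qquad m'=C_3m,\qquad R=16C_1m',\qquad
\lambda=\varepsilon R^{-6},\qquad N=n^{\lceil2/\gamma\rceil}.
\]
Then $N^{2/3}\le N^{1-\gamma}\le N/n^2$.

\emph{The instance.} Run the algorithm with $W=0$ and apply Lemma~\ref{lem:bulk}(i). This gives a $d_0$-separated configuration $X=\{x_1,\dots,x_N\}$, and by Lemma~\ref{lem:bulk}(iii)
\begin{equation}\label{eq:X}
E_0(X)\le-B_0N+(C_2+1)N/n^2.
\end{equation}
Apply Lemma~\ref{lem:rec} with $\delta=N^{-2}$ to the labels $(i,v)$, where $1\le i\le N$ and $v$ is a vertex of $G$, with base point $x_i$. Admit a link with labels $(i,v)$ and $(j,v')$ if $vv'$ is an edge of $G$. Let $\mathcal D$ be the set of squared lengths of admitted links, and define
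\begin{equation}\label{eq:W}
W(r)=\lambda\min\bigl\{1,\ (r^2-4)_+,\ (R^2-r^2)_+,\ \tau^{-1}\dist(r^2,\mathcal D)\bigr\}.
\end{equation}
This is an $\varepsilon$-perturbation, computed in polynomial time.

\emph{Large clique.} Suppose $\omega\ge n^{4/5}$. Each atom of $X$ has $O(R^3)=O(n^{3/4})$ others within distance $R+1$. Greedy colouring therefore assigns to each $i$ a vertex $v_i$ of a largest clique, so that atoms within distance $R+1$ receive different vertices. Move $x_i$ to the site $p_{(i,v_i)}$. Every pair at distance at most $R$ is now an admitted link, so $W$ vanishes on all pairs. The force on an atom of a $d_0/2$-separated configuration is bounded, so the move changes $E_0$ by $O(N\delta)$. Hence
\begin{equation}\label{eq:yes}
E_W^*(N)\le E_0(X)+1.
\end{equation}

\emph{No large clique.} Suppose $\omega\le n^{1/5}$, so that $\omega<m$. Let $Y$ be any $d_0$-separated configuration of $N$ atoms; it need not resemble $X$. Cut it by Lemma~\ref{lem:bulk}(ii), applied to $E_0$ with $s=R/2$.

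We claim that any $m'$ atoms of one piece contain a pair with $W=\lambda$. Select greedily $m$ of them at mutual distances at least $3$. These distances are at most $\sqrt3R/2$. If $W<\lambda$ on all these pairs, then by \eqref{eq:W} each of them matches an admitted link. Lemma~\ref{lem:rec} then assigns labels to the $m$ atoms, and the vertices in these labels are pairwise adjacent. This contradicts $\omega<m$ and proves the claim.

Call a piece \emph{large} if it has at least $m'$ atoms. A large piece with $k$ atoms contains at least $\lfloor k/m'\rfloor\ge k/(2m')$ pairs with $W=\lambda$. If at least half of the atoms lie in large pieces, then $E_0(Y)\ge-B_0N$ and $W\ge0$ give
\[
E_W(Y)\ge-B_0N+\frac{\lambda N}{4m'}.
\]
Otherwise there are at least $N/(2m')$ nonempty pieces. Each satisfies $E_0(Y_Q)\ge-B_0|Y_Q|+\frac12$, so
\[
E_W(Y)\ge E_0(Y)\ge-B_0N+\frac N{4m'}-\frac{2C_1N}R=-B_0N+\frac N{8m'}.
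\]
In both cases $E_W(Y)\ge-B_0N+c\varepsilon Nn^{-7/4}$ with an absolute $c>0$. By Lemma~\ref{lem:bulk}(i) the same bound holds for $E_W^*(N)$. With \eqref{eq:X}, for large $n$,
\begin{equation}\label{eq:no}
E_W^*(N)>E_0(X)+2N/n^2.
\end{equation}

\emph{Decision.} Run the algorithm on $(N,W)$ and call its output $Y$. By \eqref{eq:yes} and \eqref{eq:no}, we have $E_W(Y)\le E_0(X)+2N/n^2$ if and only if $\omega\ge n^{4/5}$. Both sides are rationals computable in polynomial time. This decides the clique gap problem with $\eta=\frac15$.
\end{proof}

\begin{remark}[The exponent is optimal]\label{rem:ptas}
For each fixed $\eta>0$, the error $\eta N$ can be reached in polynomial time. Fix $k$ large. For at most $k$ atoms, $E_W$ is a piecewise rational function of a bounded number of variables, with polynomially many pieces. It can be minimized to within $\eta/2$ in polynomial time by real-algebraic methods \cite{bpr}. For $N=qk+r>k$, with $0\le r<k$, place $q$ such clusters of size $k$ and one of size $r$ far apart. By Lemma~\ref{lem:bulk}(iii) the error is at most $(q+1)(C_2k^{2/3}+\eta/2)$, which is below $\eta N$ once $k$ is large.
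\end{remark}

\end{document}
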